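# Identifying Root Causes through Unknown Sensors in Cyclic Summary Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Key words:** *causality, time series, root cause analysis, summary causal graphs, cyclic graphs, measurement error*

## 1 Introduction

When a monitored system fails, many series become anomalous although few of its equations have changed. Root cause analysis looks for these equations. The available knowledge is usually a summary causal graph (SCG), which says which series influence which, but not at what lags.

If the only cycles of the SCG are loops, EasyRCA finds root causes by comparing direct effects before and after the failure (Assaad et al., 2023). Ferreira (2023) determined which direct effects can still be obtained by adjustment in a cyclic SCG. That report leaves open how to find root causes when direct effects are not identifiable, and what happens under instantaneous feedback.

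Its Table 1 records a further obstacle. Monitoring series are misaligned, carry wrong timestamps, fall asleep and are sampled at different rates, and none of the ten algorithms surveyed allows for this (see also Aït-Bachir et al., 2023). In practice, the variables of the causal model are not the ones observed.

We treat these difficulties together. Every series passes through its own unknown linear filter, possibly of infinite length, and receives sensor noise of arbitrary size and autocorrelation. At the failure, gains and clocks may jump and the sensor noise may change freely. For a linear system with loops and almost every parametric intervention, we prove the following.

- The strongly connected components that contain root causes are identifiable, whatever the lags.
- In every connected SCG with at least three vertices, the root causes themselves are identifiable, under a condition on the lags inside cycles. The condition holds, for instance, when each edge between distinct series acts at one arbitrary lag.
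- Instantaneous feedback is allowed, and components with at least three vertices also tolerate hidden confounders.

The exceptional parameter values do not depend on the sensors. The idea is to divide the anomalous cross-spectrum of two series by the normal one. The filters cancel, and we show that the remaining zeros and poles locate the failure.

Section 2 gives the model. Section 3 discusses earlier methods and describes a three-step procedure. Section 4 states the results and their limits. The proofs are in the Appendix.

## 2 Problem setup

We write $\mathbb C^*=\mathbb C\setminus\{0\}$ and $f^*(z)=f(1/z)$, with a transposition for matrices. A *monomial* is a function $cz^m$ with $c\ne0$ and $m\in\mathbb Z$. The *width* $\mathrm{wd}(f)$ of a Laurent polynomial is its highest exponent minus its lowest, with $\mathrm{wd}(0)=-\infty$.

### 2.1 Time series and their graphs

**Definition 1 (Linear Dynamic SCM).** A linear dynamic structural causal model (SCM) on a finite set $\mathcal V$ consists of the equations
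$$X^i_t:=\sum_{j\in\mathcal V}\sum_{\gamma\ge0}\alpha_{ij}^\gamma X^j_{t-\gamma}+\xi^i_t,\qquad \alpha_{ii}^0=0,$$
with finitely many nonzero coefficients. The noises are centered and uncorrelated across series and time, with variances $\omega_i>0$. The *parameters* are the nonzero coefficients and the variances.

**Definition 2 (Causal Graphs).** The full-time causal graph (FTCG) has an edge $X^j_{t-\gamma}\to X^i_t$ when $\alpha_{ij}^\gamma\neq0$. The SCG has an edge $j\to i$ when this holds for some $\gamma$. Both graphs may have cycles.

A *component* is a strongly connected component of the SCG. The sets $An(C)$ and $De(C)$ of ancestors and descendants include $C$. Parents and children of a vertex exclude the vertex itself, and a *sink* has no child. Two distinct vertices are *related* if they have a common ancestor.

Let $A(z)=I-\sum_\gamma\alpha^\gamma z^\gamma$.

**Assumption 1 (Stability).** $\det A(z)\neq0$ for $|z|\le1$, and $X$ is the stationary solution.

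**Assumption 2 (Loops).** The SCG is weakly connected, has at least two vertices, and has a loop at every vertex.

A disconnected SCG can be treated piece by piece. We write $p_i=\deg A_{ii}=\mathrm{wd}(A_{ii})\ge1$. With $W=A^{-1}$, $P=\operatorname{adj}A$ and $\Omega=\operatorname{diag}(\omega)$, the spectrum and its inverse are
$$S(z)=\sum_h\operatorname{Cov}(X_{t+h},X_t)z^h=W\Omega W^*,\qquad K=A^*\Omega^{-1}A .$$
We regard both as rational functions of $z$.

**Definition 3 (Mode).** A *mode* of a component $C$ is a root $\lambda$ of $\det A_{CC}$. Its *shape* is a nonzero null vector of $A_{CC}(\lambda)$.

For a vector autoregression of order one, these are the inverse eigenvalues and the eigenvectors of the corresponding block of the transition matrix.

### 2.2 Incidents and recordings

**Definition 4 (Incident).** An *incident* is a pair of SCMs with the same FTCG, one normal and one anomalous. A tilde marks the anomalous one. A parameter is *changed* if its two values differ. The set $R$ of *root causes* consists of the vertices whose equation has a changed parameter.

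**Assumption 3 (Interventions).** For each $r\in R$, every edge entering $r$ from its own component, the loop included, has at least one changed coefficient.

A parametric intervention that redraws the coefficients of an equation satisfies this assumption, whether or not the variance changes. The number of root causes is unrestricted.

**Definition 5 (Generic Incident).** An incident is *generic* if the normal parameters and the new values of the changed parameters are together algebraically independent over $\mathbb Q$.

For each FTCG and each set of changed parameters, the non-generic values form a Lebesgue null set.

**Definition 6 (Recording).** A *recording* of $X$ is a square-integrable process $Y$ such that, conditionally on the whole of $X$, distinct series of $Y$ are uncorrelated at all pairs of instants, and
$$\mathbb E[Y^i_t\mid X]=m_i+\sum_{k\in\mathbb Z}f_{i,k}X^i_{t-k}.$$
The *filter* $F_i(z)=\sum_kf_{i,k}z^k$ has absolutely summable coefficients and is nonzero almost everywhere on the unit circle.

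An example is $Y^i_t=X^i_{t-\tau^i_t}+\varepsilon^i_t$, where the processes $(\tau^i,\varepsilon^i)$ are stationary and independent of each other and of $X$, and $\tau^i$ is bounded below.

- A constant $\tau^i$ is a misalignment, and a random one is a timestamp error.
- Taking $\tau^i_t$ to be the age of the last fresh reading describes sleeping series and missing values carried forward. It also describes slow sampling with a uniformly random phase.

Moving averages and exponential smoothing are recordings too.

**Assumption 4 (Sensors).** For every $i$, $\tilde F_i/F_i$ is a monomial.

By the law of total covariance, the recorded cross-spectra are
$$\Phi_{ij}(z):=\sum_h\operatorname{Cov}(Y^i_{t+h},Y^j_t)z^h=F_iS_{ij}F_j^*\qquad(i\neq j,\ |z|=1).\tag{1}$$
This second-order description of corrupted streams is the one used by Subramanian et al. (2020a). We never use autocovariances, so sensor noise plays no further part.

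## 3 Root cause analysis

### 3.1 Existing methods and limitations

EasyRCA and the adjustment criterion for cyclic SCGs (Ferreira, 2023; Ferreira and Assaad, 2024) assume an acyclic FTCG and exact, synchronized measurements. So do the orientation results of Loranchet and Assaad (2025), and the difference graph methods of Ruer et al. (2026), which may return unresolved pairs of candidates. For static cyclic models, Schkoda and Janzing (2026) need only one anomalous sample. They obtain a shortlist, which may also contain parents lying on a cycle with a root cause.

Filters and noise are known to distort Granger causality (Anderson et al., 2019). Subramanian et al. (2020a) describe where corrupted streams create spurious edges. Subramanian et al. (2020b) remove these edges in bi-directed trees, under conditions on the positions of the corrupted nodes. We know of no earlier theorem that identifies root causes when every series has an unknown filter and unknown noise, even for an SCG whose only cycles are loops.

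Several ideas used below are classical.

- Cancelling an unknown common factor and appealing to coprimeness underlies blind channel identification (Xu et al., 1995).
- Anderson and Deistler (1984) use the zeros and poles of cross-spectra in errors-in-variables models.
- Changes of modes and shapes are used to locate damage in mechanical structures (Doebling et al., 1998).
- Antoulas and Willems (1993) recover equations from their exponential solutions.

### 3.2 A procedure based on spectral ratios

For related $i,j$, let $\rho_{ij}=\tilde\Phi_{ij}/\Phi_{ij}$. By (1) and Assumption 4,
$$\rho_{ij}=\text{monomial}\times\tilde S_{ij}/S_{ij}$$
almost everywhere on the unit circle. The cross-covariances therefore determine $\rho_{ij}$ as a rational function.

Let $n_{ij}$ and $\tilde n_{ij}$ be the monic polynomials whose roots are, respectively, the poles and the zeros of $\rho_{ij}$ in $\mathbb C^*$, with multiplicity. The procedure uses only these polynomials and the SCG.

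#### 3.2.1 Step 1: Finding the faulty components

For a component $C$, consider the set of related pairs
$$\Pi(C)=\{(i,j): i\in De(C),\ j\in De(An(C)),\ i\neq j\}.$$
Let $\Lambda(C)$ be the set of points $\mu$ with $|\mu|>1$ such that the pairs whose ratio vanishes at $\mu$ are exactly those of $\Pi(C)$. Define $\tilde\Lambda(C)$ in the same way with poles in place of zeros.

The component is *flagged* if $\tilde\Lambda(C)\neq\emptyset$. A flagged component with one vertex is reported as a root cause.

For example, the SCG $x\to y$ with loops has $S_{yx}=-\omega_xA_{yx}/(A_{yy}A_{xx}A_{xx}^*)$. A new mode of $x$ is a pole of both $\rho_{yx}$ and $\rho_{xy}$. A new mode of $y$ is a pole of $\rho_{yx}$ only.

#### 3.2.2 Step 2: Reading the shapes

Suppose that $|\mathcal V|\ge3$, and let $C$ be flagged with $|C|\ge2$. Choose a vertex $x\in C$ and, for each $j\in C\setminus\{x\}$, a *witness* $k$.

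- If $|De(C)|\ge3$, take any $x$ and any $k\in De(C)\setminus\{x,j\}$.
- Otherwise $C=De(C)=\{x,y\}$. By connectedness we can name these vertices so that $x$ has a parent $k\notin C$, which is the witness.

In the second case there is one *shortcut*. Suppose that no parent of $y$ outside $C$ shares an ancestor with $k$, and that $\rho_{yk}/\rho_{xk}$ is a monomial. Then report $x$ as the only root cause in $C$.

In all other cases, put
$$\hat v_x(\lambda)=1,\qquad \hat v_j(\lambda)=\frac{n_{jk}(\lambda)}{n_{xk}(\lambda)}\qquad(\lambda\in\Lambda(C)).$$
Do the same for the anomalous regime, using $\tilde n$ and $\tilde\Lambda(C)$.

#### 3.2.3 Step 3: Finding the root causes inside a component

A *relation* is a nonzero vector $(b_j)_{j\in C}$ of complex Laurent polynomials such that
$$\sum_{j\in C}b_j(\lambda)\hat v_j(\lambda)=0\qquad\text{for all }\lambda\in\Lambda(C).$$
Let $q$ be the least value of $\max_j\mathrm{wd}(b_j)$ over all relations.

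For $i\in C$, consider the relations with $\mathrm{wd}(b_j)<q$ for all $j\ne i$. Keep those for which $\mathrm{wd}(b_i)$ is least, and let $\mathcal B_i$ be the set of their entries $b_i$. Define $\tilde{\mathcal B}_i$ likewise for the anomalous regime. Report $i$ if and only if
$$\mathcal B_i\cap\tilde{\mathcal B}_i=\emptyset .$$

Intuitively, $\mathcal B_i$ contains a candidate for the loop of $i$ under each possible alignment of the clocks. The vertex is reported when no candidate survives the incident.

## 4 Root causes in a general SCG

In Sections 4.1 and 4.2, the incident is generic and Assumptions 1–4 hold, with Assumption 1 required in both regimes.

### 4.1 Identifiability result

The first two lemmas concern one regime and apply to either.

**Lemma 1.** *Let $T$ be the product of $\det A$ and all nonzero entries of $P$. No $\mu\in\mathbb C^*$ satisfies $T(\mu)=T(1/\mu)=0$. The same holds with $K_{il}$ in place of $T$, for adjacent vertices $i\neq l$.*

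**Lemma 2.** *Let $\lambda$ be a mode of $C$.*

1. *It is a simple root of $\det A$, and no cofactor of $A_{CC}$ vanishes at $\lambda$.*
2. *$S$ has a simple pole at $\lambda$ with residue $vw^\top$. The support of $v$ is $De(C)$, the support of $w$ is $De(An(C))$, and $v_C$ is the shape of $\lambda$.*

*The only other poles of $S$ in $\mathbb C^*$ are the inverses of the modes, and they occur in the transposed positions.*

To compare the regimes, let $\mathbb K$, $\tilde{\mathbb K}$ and $\mathbb K_0$ be the fields generated by the normal, the anomalous and the unchanged parameters. Call $\mu\in\mathbb C^*$ *fixed* if it is algebraic over $\mathbb K_0$.

**Lemma 3.**

1. *At a fixed point, $S_{ij}$ and $\tilde S_{ij}$ have the same order.*
2. *A point that is not fixed is transcendental over $\mathbb K$ or over $\tilde{\mathbb K}$.*
3. *If $C\cap R=\emptyset$, all modes of $C$ are fixed. Otherwise none is, in either regime.*

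A pole of $\rho_{ij}$ can be either a pole of $\tilde S_{ij}$ or a zero of $S_{ij}$. The next lemma shows that the second kind cannot mislead Step 1.

**Lemma 4.** *A component $C$ is flagged if and only if it contains a root cause. In that case, unless $C$ is a sink, $\Lambda(C)$ and $\tilde\Lambda(C)$ are its sets of normal and anomalous modes.*

Taking a ratio also removes the factors that $S_{ik}$ shares with $\tilde S_{ik}$. These cannot in general be recovered. Step 2 works because the same factors are lost for all vertices of a faulty component.

**Lemma 5.** *Suppose that $|\mathcal V|\ge3$, and let $C$ be flagged with $|C|\ge2$. If the shortcut applies, its answer is correct. Otherwise there are monomials $g_j$ such that, for every $\lambda\in\Lambda(C)$, the vector $(\hat v_j(\lambda)/g_j(\lambda))_{j\in C}$ is the shape of $\lambda$. The same holds in the anomalous regime, possibly with other monomials.*

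Only the last step needs a condition on lags.

**Definition 7 (Loop-Dominated Component).** A component $C$ is *loop-dominated* if $\mathrm{wd}(A_{ij})<\min_{c\in C}p_c$ for all distinct $i,j\in C$.

This bounds the gap between the first and the last lag of an edge. It does not bound the delay of an edge, and it says nothing about edges between components.

**Lemma 6.** *If $C$ is loop-dominated and reaches Step 3, then $i\in C$ is a root cause if and only if $\mathcal B_i\cap\tilde{\mathcal B}_i=\emptyset$.*

Lemmas 4, 5 and 6 together give the main result.

**Theorem 1.** *For every generic incident and all recordings satisfying Assumptions 1–4, the SCG and the recorded cross-covariances of the two regimes determine:*

1. *the components that contain a root cause;*
2. *the set $R\cap C$ for every loop-dominated component $C$, unless the whole SCG is a cycle on two vertices.*

*They are given by the procedure of Section 3.2, which uses no knowledge of the lags or of the sensors.*

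**Corollary 1.** *If $|\mathcal V|\ge3$, the whole set $R$ is identifiable in each of the following cases:*

- *the only cycles of the SCG are loops;*
- *each edge between distinct vertices of a component acts at a single lag, which may be zero;*
- *no edge inside a component is instantaneous, and every loop reaches the maximal lag.*

In each case every component is loop-dominated. The last two cases include complete SCGs, in which the criterion of Ferreira (2023) yields no direct effect between distinct series.

### 4.2 Hidden series

For a cyclic component, causal sufficiency can be dropped.

**Theorem 2.** *Suppose that only the series in $O\subseteq\mathcal V$ are recorded, with $R\subseteq O$. Let $C\subseteq O$ be a component with $|C|\geq2$ and $|De(C)\cap O|\ge3$. Then $C$, $De(C)\cap O$ and the recorded cross-covariances determine whether $C$ contains a root cause. If $C$ is loop-dominated, they determine $R\cap C$.*

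There may be any number of hidden series, and they may confound every pair of vertices of $C$.

### 4.3 Discussion towards completeness

The next proposition shows that direct effects are not identifiable in this setting. It also shows that three hypotheses of Theorem 1 cannot simply be deleted.

**Proposition 1.** *Suppose that the SCG and the recorded cross-covariances of both regimes are given.*

1. *No direct effect on a sink outside $R$ is identifiable.*
2. *Without Assumption 3, or without Assumption 4, whether a sink is a root cause is in general not identifiable.*
3. *If the strict inequality of Definition 7 is weakened to $\le$, Theorem 1(2) fails even with perfect sensors.*

The example for item 3 uses instantaneous feedback. We do not know whether loop domination can be removed when the FTCG is acyclic. We also leave open which vertex is responsible when the whole SCG is a cycle on two vertices.

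## 5 Conclusion

Root causes can be identified without identifying direct effects and without observing any variable of the model exactly. The normal regime serves as a reference that cancels the sensors. The modes moved by the failure then locate the faulty components, and their shapes locate the faulty equations.

These are identifiability results for exact covariances. Step 3 ranges over countably many linear systems, and we claim neither an efficient algorithm nor a sample size. Both are natural next questions. Another is the treatment of structural interventions, which delete edges and are not covered by Definition 4.

## A Appendix

### A.1 Algebraic notions

For a rational function $f$, $\operatorname{ord}f$ denotes its order at the point $\mu\in\mathbb C^*$ under discussion. It is positive at a zero, negative at a pole, and $+\infty$ for $f=0$. A nonzero function has order $0$ at every point that is transcendental over the field of its coefficients.

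We write $\mathbb Q(\alpha)$ for the field generated by the coefficients of the normal SCM. Genericity has three consequences that we use repeatedly.

**(G1)** *The nonzero entries of $A$ behave as independent indeterminates.*

Indeed, replacing one coefficient of each nonzero entry by the entry itself is an invertible change of variables in $\mathbb Q[\alpha,z,z^{-1}]$. Expanding cofactors then shows that $P_{il}\ne0$ exactly when $l\in An(i)$. Write
$$S_{ij}=\frac{N_{ij}}{\det A\,(\det A)^*},\qquad N_{ij}=\sum_l\omega_lP_{il}P_{jl}^*,\qquad K_{ij}=\sum_m\frac{A_{mi}^*A_{mj}}{\omega_m}.$$
The variances are algebraically independent over $\mathbb Q(\alpha)$. Hence $S_{ij}\neq0$ exactly when $i$ and $j$ share an ancestor, and $K_{ij}\ne0$ when they are adjacent.

**(G2)** *Let $a$ be a parameter, and let $\mu$ be algebraic over the other parameters. If $f$ and $g$ do not involve $a$, then $\operatorname{ord}(f+ag)=\min(\operatorname{ord}f,\operatorname{ord}g)$.*

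Indeed, the Laurent coefficients of $f$ and $g$ at $\mu$ lie in a field over which $a$ is transcendental. The hypothesis holds when $\mu$ is a root of a nonzero Laurent polynomial not involving $a$. It also holds when $\mu$ is fixed and $a$ is changed.

Applying (G2) to each variance gives, for $\mu$ algebraic over $\mathbb Q(\alpha)$,
$$\operatorname{ord}S_{ik}=\min_{l\in An(i)\cap An(k)}\big(\operatorname{ord}W_{il}+\operatorname{ord}W_{kl}^*\big).\tag{2}$$

**(G3)** *A root in $\mathbb C^*$ of a nonzero entry of $A$ is transcendental over the parameters outside that entry. In particular, two distinct nonzero entries have no common root in $\mathbb C^*$.*

This is (G2) with $g=-z^\gamma$.

### A.2 Proofs

**Lemma 1.** Let $t$ be a positive rational. Multiplying every $\alpha_{mj}^\gamma$ by $t^\gamma$ defines an automorphism of $\mathbb K$ that sends $T(z)$ to $T(tz)$.

If $T(z)$ and $T(1/z)$ had a common root in $\mathbb C^*$, they would have a nontrivial common factor in $\mathbb K[z,z^{-1}]$. So would their images $T(tz)$ and $T(t/z)$. Then $t^2$ would be a product of two roots of $T$. This cannot hold for infinitely many $t$.

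For $K_{il}$, use the automorphism that multiplies each $\alpha_{ml}^\gamma$ by $t^\gamma$ and each $\alpha_{mi}^\gamma$ by $t^{-\gamma}$. It sends $K_{il}(z)$ to $K_{il}(tz)$, and the same argument applies. □

**Lemma 2.** The polynomial $\det A_{CC}$ is irreducible as a polynomial in the nonzero entries. This is a classical fact of Frobenius (see Brualdi and Ryser, 1991), whose proof we recall.

Every nonzero entry occurs in the determinant, because its edge lies on a cycle, which loops complete to a permutation. The determinant is linear in each row and each column. In a factorization, all entries of a row or of a column therefore belong to the same factor. The loop at $i$ ties row $i$ to column $i$, and $C$ is connected, so one factor contains all the entries.

By (G1) and Gauss's lemma, $\det A_{CC}$ is irreducible in $\mathbb Q(\alpha)[z,z^{-1}]$. It is not a unit there, as is seen by setting the off-diagonal entries to zero. Its roots are therefore simple. Moreover, a polynomial with rational coefficients in the entries of $A$ vanishes at $\lambda$ only if $\det A_{CC}$ divides it. Three facts follow:

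- the cofactors of $A_{CC}$, which are nonzero and of lower degree, do not vanish at $\lambda$;
- the determinants of the other components do not vanish at $\lambda$;
- the entries of $A(\lambda)$ on edges outside $C\times C$ are algebraically independent over the entries of $A_{CC}(\lambda)$.

Since $\det A$ is the product of the determinants of the components, item 1 holds. Thus $P(\lambda)=vu^\top$, where $v$ and $u$ are right and left null vectors of $A(\lambda)$. We take their entries in $\mathbb Q(\alpha,\lambda)$.

The set $\mathcal V\setminus De(C)$ is closed under taking parents and its block is invertible at $\lambda$, so $v$ vanishes on it. On $B=De(C)\setminus C$ we have
$$v_B=-A_{BB}(\lambda)^{-1}A_{BC}(\lambda)v_C .$$
Hence $v_C\neq0$. It is proportional to a column of $\operatorname{adj}A_{CC}(\lambda)$ and so has no zero entry.

With $v_C$ scaled to equal that column, each coordinate $v_i$ with $i\in B$ is a rational function of the independent entries of $A_{BB}(\lambda)$ and $A_{BC}(\lambda)$. This function is not zero: set the diagonal entries to $1$, those on a shortest path from $C$ to $i$ to $-1$, and the rest to $0$. So $v$ has support $De(C)$. By transposition, $u$ has support $An(C)$.

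By stability, $W^*$ is finite at $\lambda$. The residue of $S$ is therefore $vw^\top$, with $w$ a nonzero multiple of $W(1/\lambda)\Omega u$. By Lemma 1, $W_{jl}(1/\lambda)\ne0$ exactly when $l\in An(j)$. The variances are linearly independent over $\mathbb Q(\alpha,\lambda)$, so $w_j\neq0$ exactly when $An(j)$ meets $An(C)$. This proves item 2.

The last assertion follows from $S=W\Omega W^*$ and $S_{ij}^*=S_{ji}$. □

**Lemma 3.** (1) If $\mu$ is fixed, the old values of the changed parameters are algebraically independent over $\mathbb K_0(\mu)$, and so are the new values. Replacing the former by the latter is thus a field isomorphism that fixes $\mu$. It maps the Laurent expansion of $S_{ij}$ at $\mu$ to that of $\tilde S_{ij}$.

(2) Suppose that $\mu$ is algebraic over $\mathbb K$ and not fixed. The new values are algebraically independent over $\mathbb K(\mu)$, hence over $\mathbb K_0(\mu)$. Together with $\mu$ they are then independent over $\mathbb K_0$. So $\mu$ is transcendental over $\tilde{\mathbb K}$.

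(3) If $C\cap R=\emptyset$, then $\det A_{CC}$ has coefficients in $\mathbb K_0$. Otherwise it is affine in a changed loop coefficient, and the slope is a monomial times a cofactor. By Lemma 2 this slope does not vanish at a mode. By (G2), a mode therefore cannot be fixed. □

**Lemma 4.** By symmetry between the regimes, it suffices to study $\tilde\Lambda(C)$.

If $C$ contains a root cause, its anomalous modes are transcendental over $\mathbb K$ by Lemma 3. Every nonzero $S_{ij}$ has order $0$ there, so Lemma 2 places these modes in $\tilde\Lambda(C)$.

Conversely, let $\mu\in\tilde\Lambda(C)$. By Assumption 2, $|De(An(C))|\ge2$. The first coordinates of the pairs in $\Pi(C)$ therefore form the set $De(C)$. In particular, $\Pi(C)$ is nonempty and determines $C$. By Lemma 3(1), $\mu$ is not fixed.

If $\mu$ is transcendental over $\mathbb K$, the off-diagonal poles of $\tilde S$ at $\mu$ are exactly at $\Pi(C)$. Since $|\mu|>1$, Lemma 2 shows that $\mu$ is an anomalous mode of $C$. By Lemma 3(3), $C$ contains a root cause.

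Otherwise $\mu$ is transcendental over $\tilde{\mathbb K}$, and $S_{ij}(\mu)=0$ on $\Pi(C)$. It remains to show that $C$ is then a sink belonging to $R$.

For $i\in C$, all off-diagonal entries of row $i$ of $S$ vanish at $\mu$. From $SK=I$ we get $S_{ii}K_{ii}\to1$, and $S_{ii}K_{ik}\to0$ for $k\ne i$, as $z\to\mu$. Hence
$$K_{ik}/K_{ii}\to0\quad\text{and}\quad K_{ik}(\mu)=0\qquad(k\neq i).\tag{3}$$
There are three cases.

- *$C$ has no parent outside itself.* Take $i\in C$ and a child $l$ of $i$. Here $\Pi(C)$ is symmetric, so the off-diagonal entries of row $i$ also vanish at $1/\mu$. Then (3) holds at both $\mu$ and $1/\mu$, contradicting Lemma 1 for $K_{il}$.

- *Some $i\in C$ has a parent $k\notin C$, and $C$ is not a sink.* Then $i$ has a child $l$, and $l\ne k$. By (3), $\mu$ is a root of $K_{ik}$, which does not involve the loop of $l$. Applying (G2) to $K_{il}$ and a coefficient of that loop gives $A_{li}(1/\mu)=0$. Similarly, $\mu$ is a root of $K_{il}$, which does not involve $A_{ik}$. Applying (G2) to $K_{ik}$ and a coefficient of $A_{ik}$ gives $A_{ii}(1/\mu)=0$. This contradicts (G3).

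- *$C=\{i\}$ is a sink.* For a parent $k$ we have $K_{ik}/K_{ii}=A_{ik}/A_{ii}$, so $A_{ik}(\mu)=0$. As $\mu$ is not fixed, $A_{ik}$ has a changed coefficient. Hence $i\in R$. □

**Lemma 5.** Put $m_{ik}=\min(\operatorname{ord}S_{ik},\operatorname{ord}\tilde S_{ik})$. Then
$$\operatorname{ord}n_{ik}=\operatorname{ord}S_{ik}-m_{ik},\qquad \operatorname{ord}\tilde n_{ik}=\operatorname{ord}\tilde S_{ik}-m_{ik}.$$
We will show that, unless the shortcut applies, each $j$ and its witness $k$ satisfy
$$m_{jk}=m_{xk}\quad\text{at every }\mu\in\mathbb C^*.\tag{4}$$
It then follows that $n_{jk}/n_{xk}=g_jS_{jk}/S_{xk}$ for a monomial $g_j$. At a mode of $C$, Lemma 2 shows that $S_{jk}/S_{xk}$ takes the value $v_j/v_x$. This proves the lemma with $g_x=1$, and the anomalous regime is identical.

Suppose that $\mu$ is not fixed. By Lemma 3(2), one regime has order $0$ at $\mu$ in all its nonzero entries. So $m_{ik}$ is $-1$ if the other regime has a pole in position $(i,k)$, and $0$ otherwise. By Lemma 2, this does not depend on $i\in C$.

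Now let $\mu$ be fixed, so that $m_{ik}=\operatorname{ord}S_{ik}$.

*Case 1: $k\in De(C)$ and $\mu$ is algebraic over $\mathbb Q(\alpha)$.* For $i\in C$, the minimum in (2) ranges over $An(C)$. If $T(\mu)\neq0$, all the $W_{il}$ in it have order $0$, and the minimum does not depend on $i$.

Otherwise $T(1/\mu)\ne0$ by Lemma 1, and $\operatorname{ord}S_{ik}=\min_l\operatorname{ord}W_{il}$. This is at most $0$, because $\sum_lW_{il}A_{li}=1$. By Lemma 2, whether it equals $-1$ or $0$ does not depend on $i\in C$.

*Case 2: $k\in De(C)$ and $\mu$ is transcendental over $\mathbb Q(\alpha)$.* We show that $\operatorname{ord}S_{ik}=0$ for all $i\in C$. It suffices to rule out $N_{ik}(\mu)=0$.

Take $r\in R\cap C$. Using Assumption 3, choose a changed coefficient $a$ of row $r$ and a vertex $l\in C$ as follows.

- If $i\neq r$, take $a$ in the loop of $r$, and $l=i$.
- If $i=r$, take a parent $l\in C$ of $r$, and $a$ in $A_{rl}$.

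In the first case $P_{il}$ contains the term $\prod_{m\ne i}A_{mm}$. In the second it contains $-A_{il}\prod_{m\ne i,l}A_{mm}$. By (G1), $P_{il}$ depends on $a$, and $P_{kl}\neq0$. Hence $\partial N_{ik}/\partial a\neq0$.

The cofactors $P_{ir}$ and $P_{kr}$ do not involve row $r$, so $\partial N_{ik}/\partial a$ does not involve $\omega_r$.

Suppose that $N_{ik}(\mu)=0$. Since $\mu$ is fixed and $a$ is changed, this holds identically in $a$. So $\mu$ is a root of $\partial N_{ik}/\partial a$. Applying (G2) to $\omega_r$ gives
$$\operatorname{ord}N_{ik}\le\operatorname{ord}(P_{ir}P_{kr}^*)=0,$$
a contradiction.

*Case 3: $C=De(C)=\{x,y\}$ and $k\notin C$ is a parent of $x$.* For $i\in C$, put $\beta_i=-\sum_{l\notin C}A_{il}S_{lk}$. These functions involve no coefficient of $A_{CC}$. Also, $\beta_i\ne0$ exactly when $i$ has a parent outside $C$ that shares an ancestor with $k$. In particular, $\beta_x\neq0$.

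Since $AS=\Omega W^*$ and $k\notin De(C)$,
$$A_{CC}S_{Ck}=\beta .$$
If $\beta_y=0$, then $S_{yk}/S_{xk}=-A_{yx}/A_{yy}$. Up to a monomial, $\rho_{yk}/\rho_{xk}$ is then $\tilde A_{yx}A_{yy}/(A_{yx}\tilde A_{yy})$. This equals $1$ if $y\notin R$.

If $y\in R$, the numerator does not involve the new loop coefficient of $y$. By (G2), used in the field generated by both regimes, it has no root in common with $\tilde A_{yy}$. The ratio is then not a monomial.

So the shortcut applies exactly when $\beta_y=0$ and $y\notin R$, and its answer is correct.

When it does not apply, we can write $C=\{r,s\}$ with $r\in R$ and $\beta_s\neq0$. Cramer's rule gives
$$\det A_{CC}\;S_{rk}=A_{ss}\beta_r-A_{rs}\beta_s,\qquad \det A_{CC}\;S_{sk}=A_{rr}\beta_s-A_{sr}\beta_r .$$
Both $A_{rs}$ and $A_{rr}$ have a changed coefficient. By (G2), the orders of the right-hand sides at the fixed point $\mu$ are
$$\min\big(\operatorname{ord}(A_{ss}\beta_r),\operatorname{ord}\beta_s\big)\quad\text{and}\quad\min\big(\operatorname{ord}(A_{sr}\beta_r),\operatorname{ord}\beta_s\big).$$
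They agree if $A_{ss}(\mu)A_{sr}(\mu)\ne0$. Otherwise (G3) gives $\operatorname{ord}\beta_s=0$ and $\operatorname{ord}\beta_r\ge0$, and both minima are $0$. This proves (4). □

**Lemma 6.** Multiplication by a monomial preserves width, and $\mathcal B_i$ is closed under it. The monomials of Lemma 5 therefore affect neither $q$ nor $\mathcal B_i$. We may assume that $\hat v(\lambda)$ is the shape of $\lambda$. The rows of $A_{CC}$ are then relations.

We compare an arbitrary relation with the loops by letting the other edges tend to zero.

For $n\geq1$, divide all non-loop coefficients of both regimes by $n$. By genericity, this defines an automorphism of the field generated by the parameters. Extend it to a field automorphism $\sigma_n$ of $\mathbb C$, acting on Laurent polynomials through their coefficients. The matrices $\sigma_n(A_{CC})$ converge to $\operatorname{diag}(A_{jj})_{j\in C}$.

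Let $b$ be a relation. Then $\sigma_n(b)$ has the same exponents as $b$, and it annihilates the null vectors of $\sigma_n(A_{CC})$ at all roots of its determinant. Scale $\sigma_n(b)$ so that its coefficient vector has norm one. Pass to a subsequence converging to some $b^\infty\neq0$. We have $\mathrm{wd}(b^\infty_j)\le\mathrm{wd}(b_j)$ for all $j$.

Let $\lambda$ be a root of $A_{jj}$. It is simple, by the irreducibility argument of Lemma 2 applied to this entry. By (G3), it is a root of no other loop. By Hurwitz's theorem, it is a limit of roots of $\det\sigma_n(A_{CC})$. The corresponding unit null vectors can accumulate only at multiples of the $j$-th coordinate vector. Hence $b_j^\infty(\lambda)=0$, and so
$$A_{jj}\ \text{ divides }\ b^\infty_j\qquad\text{for every }j\in C.\tag{5}$$

By (5), every relation has some $j$ with $\mathrm{wd}(b_j)\ge p_j$. Thus $q\ge\min_jp_j$. By loop domination, the row of $A_{CC}$ with the shortest loop gives equality.

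Now suppose that $\mathrm{wd}(b_j)<q$ for all $j\neq i$. Then (5) forces $b^\infty_j=0$ for $j\neq i$. So $b_i^\infty$ is a nonzero multiple of $A_{ii}$, and $\mathrm{wd}(b_i)\ge p_i$. Row $i$ of $A_{CC}$ attains this bound. We conclude that:

- $A_{ii}\in\mathcal B_i$;
- for every relation kept in Step 3 for the vertex $i$, $b_i^\infty$ is a monomial times $A_{ii}$.

The same holds in the anomalous regime.

If $i\notin R$, then $A_{ii}=\tilde A_{ii}$ belongs to $\mathcal B_i\cap\tilde{\mathcal B}_i$.

Conversely, let $b$ and $\tilde b$ be kept relations of the two regimes with $b_i=\tilde b_i$. The scaled versions of $\sigma_n(b_i)$ and $\sigma_n(\tilde b_i)$ are proportional for every $n$. So are their nonzero limits along a common subsequence. Thus $A_{ii}$ and $\tilde A_{ii}$ differ by a monomial factor. Both have constant term $1$, so they are equal. By Assumption 3, $i\notin R$. □

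**Theorem 1.** Lemma 4 gives item 1. It also gives item 2 for unflagged components and for components with one vertex. If some component has at least two vertices and the SCG is not a cycle on two vertices, then $|\mathcal V|\ge3$. Lemmas 5 and 6 then give item 2 for the remaining components. □

**Theorem 2.** Fix distinct $i,j\in C$. We first show that $S_{ij}$ and $S_{ji}$ have no common zero $\mu\in\mathbb C^*$.

Suppose that $\mu$ is algebraic over $\mathbb Q(\alpha)$. By (2) and Lemma 1, $\operatorname{ord}S_{ij}$ equals $\min_l\operatorname{ord}W_{il}$ or $\min_l\operatorname{ord}W_{jl}^*$. Both are at most $0$, since $WA=I$.

Suppose that $\mu$ is transcendental over $\mathbb Q(\alpha)$, and consider
$$E=P_{ji}P_{ii}^*N_{ij}-P_{ii}P_{ji}^*N_{ji}.$$
The coefficient of $\omega_i$ in $E$ is zero. The coefficient of $\omega_j$ is zero only if $\chi=\chi^*$, where $\chi=P_{ii}P_{jj}/(P_{ij}P_{ji})$.

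If $\chi=\chi^*$, Lemma 1 shows that $\chi$ has no zero or pole in $\mathbb C^*$. It is then a monomial invariant under inversion, hence a constant. At a mode of $C$, the matrix $P$ has rank one and these four entries are nonzero, so $\chi=1$. But the identity $P_{ii}P_{jj}=P_{ij}P_{ji}$ fails for diagonal $A$.

Hence $E$ is nonzero and does not involve $\omega_i$. A common zero $\mu$ would be a root of $E$. Then (G2) would give $\operatorname{ord}N_{ij}\le\operatorname{ord}(P_{ii}P_{ji}^*)=0$, a contradiction.

Now redefine $\tilde\Lambda(C)$ as the set of $\mu$ with $|\mu|>1$ such that:

- $\mu$ is a pole of both $\rho_{ij}$ and $\rho_{ji}$;
- $\mu$ is not a pole of $\rho_{li}$ for any $l\in O\setminus De(C)$ related to $i$.

Related pairs are recognized from $\Phi_{li}\neq0$. If $C$ contains a root cause, its anomalous modes belong to this set by Lemmas 2 and 3.

Conversely, a point $\mu$ of this set is not fixed. It cannot be transcendental over $\tilde{\mathbb K}$, since it would then be a common zero of $S_{ij}$ and $S_{ji}$. So it is transcendental over $\mathbb K$. It is therefore an anomalous mode of a component $C'\subseteq An(C)$, which contains a root cause $l\in O$.

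If $C'\ne C$, then $l\notin De(C)$ and $\rho_{li}$ has a pole at $\mu$, which is excluded. Hence $C'=C$.

Redefine $\Lambda(C)$ in the same way with zeros. The conclusion of Lemma 4 then holds for $C$. Steps 2 and 3 can be run with witnesses in $De(C)\cap O$, and Lemmas 5 and 6 apply unchanged. □

**Proposition 1.** For a sink $s$ and any $j\ne s$,
$$S_{sj}=-A_{ss}^{-1}\sum_{l\neq s}A_{sl}S_{lj},$$
and the spectrum of the other series does not involve the equation of $s$. Replace $A_{ss}$ by another stable loop $A'_{ss}$, multiply the other coefficients of that equation by $c\neq0$, and replace $F_s$ by $F_sA'_{ss}/(cA_{ss})$. The new filter satisfies Definition 6, and every recorded cross-spectrum is preserved.

(1) Make this replacement in both regimes, rescaling the coefficients by rationals close to $1$. The incident remains generic, and every direct effect on $s$ is altered.

(2) Start from $s\notin R$ and make the replacement in the anomalous regime only. With $c=1$ and a generic new loop, $s$ becomes a root cause and only Assumption 4 fails. If $s$ has a single non-loop coefficient, take instead $A'_{ss}=A_{ss}$ and a generic $c$. Then $s$ becomes a root cause and only Assumption 3 fails.

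(3) Take the complete SCG on three vertices, with all loops at lag $1$ and all other edges at lags $0$ and $1$. Every entry of $A$ has width $1$. Choose a generic incident with small coefficients, in which all parameters of one vertex $x$ change and no others do.

For another vertex $y$, solve the equation of $x$ for $X^y_t$ and the equation of $y$ for $X^x_t$, in both regimes. This is the exchange of equations of Lacerda et al. (2008). It preserves both processes, stability and the FTCG. It is an invertible rational change of the parameters of each equation, so the new incident is generic. Its only root cause is $y$. □
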